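\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PX}{\mathcal{P}_{\mathcal{X}}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\rd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\rank}{rank}
\newcommand{\op}{\mathrm{op}}
\allowdisplaybreaks

\title{Transformers with One Linear Attention Layer\\ Obey a Sharp Pretraining Scaling Law}
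\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for nonparametric in-context learning (ICL) ask for many pretraining tasks, but they do not show that the trained model needs them. We study this question for the transformer of Kim, Nakamaki and Suzuki, a deep network with $N$ outputs followed by one linear attention layer. The model is fitted by empirical risk minimization to $T$ prompts of length $n$, with tasks of Besov smoothness $\alpha$ in dimension $d$. For $N\lesssim n^{d/(2\alpha+d)}$ and $T\geq N^2$, we prove that the risk of every global minimizer equals, up to logarithmic factors,
\[
N^{-2\alpha/d}\Big(1+\frac{N^{2+2\alpha/d}}{T}\Big)^{\gamma},\qquad \gamma=\max\Big\{\frac{2\alpha}{2\alpha+d},\,\frac{\alpha+d}{\alpha+2d}\Big\}.
\]
Previously only an upper bound with $\gamma=1$ was known. We also show that about $n^{(2\alpha+2d)/(2\alpha+d)}$ tasks are necessary for minimax optimal ICL at every width $N\leq n\wedge\sqrt T$. This separates the model polynomially from transformers with many attention layers. At the usual width, no rank constraint on the attention matrix lowers this threshold. Finally, when $\alpha<d$, training the features is polynomially worse than freezing them.
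\end{abstract}

\section{Introduction}

A pretrained transformer can often solve a new problem from the examples in its prompt while its weights stay fixed \citep{Brown20,Garg22}. This ability, called \emph{in-context learning} (ICL), draws on two samples: the $n$ examples in the prompt and the $T$ tasks seen in pretraining. Experiments indicate that it appears only once $T$ is large enough \citep{Raventos23}. A statistical theory of ICL should say how large.

For nonparametric regression, the role of $n$ is well understood. \citet{Kim24} analyzed a deep neural network (DNN) with $N$ outputs followed by one linear attention layer. For tasks in a Besov ball of smoothness $\alpha$ on $[0,1]^d$, their Theorem 4.5 bounds the risk of the empirical risk minimizer (ERM) by a multiple of
\begin{equation}\label{eq:kim}
N^{-\frac{2\alpha}{d}}+\frac{N\log N}{n}+\frac{N^2\log N}{T}.
\end{equation}
This is nearly minimax optimal when $N\asymp n^{\frac{d}{2\alpha+d}}$ and $T\gtrsim n^{\frac{2\alpha+2d}{2\alpha+d}}$. Later works treat other architectures and task classes, each with its own sufficient budget of tasks \citep{Shen25,Anato26,Seo26}. In particular, \citet{Ching26} reduce the budget to $n^{\frac{2\alpha}{2\alpha+d}}\log^3n$ for H\"older tasks by using logarithmically many attention layers.

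The role of $T$ is much less clear. These budgets come from upper bounds, and minimax arguments cannot show that they are necessary, because on a Besov ball a classical estimator is optimal without any pretraining. To our knowledge, it has remained open whether the last term of \eqref{eq:kim} describes the trained model or only its analysis. The same holds for the suggestion of \citet[Remark 4.6]{Kim24} that low-rank attention might reduce this term to about $N/T$.

\paragraph{Our contributions.} We bound the risk of this ERM from both sides. We keep the trained DNN, the constraint on the attention matrix and the clipping of the output, so the model class is not convex. The lower bounds hold for every minimizer and for every task distribution in a natural family.

\begin{itemize}[leftmargin=15pt]
\item We find the \textbf{exact scaling law} in $N$ and $T$, up to logarithmic factors, for $T\geq N^2$ and all widths up to $n^{\frac{d}{2\alpha+d}}$. It improves \eqref{eq:kim} polynomially when the last term dominates, and its exponent changes form at $\alpha=d$.

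\item We prove that \textbf{the budget $n^{\frac{2\alpha+2d}{2\alpha+d}}$ is necessary}, up to logarithmic factors, at all widths for which \eqref{eq:kim} is not vacuous. The improvement of \citet{Ching26} is therefore a true separation between two architectures.

\item We show that \textbf{low-rank attention does not lower the budget} at widths up to $n^{\frac{d}{2\alpha+d}}$, whatever the rank.

\item We show that \textbf{feature learning hurts} for $\alpha<d$ when tasks are scarce. The DNN adds only about $N$ parameters to the $N^2$ of the attention layer, yet training it raises the exponent of the risk.
\end{itemize}

Section \ref{sec:setup} describes the tasks and the model. Section \ref{sec:frame} gives three estimates on which all results rest. Section \ref{sec:law} states the scaling law, and Section \ref{sec:lower} derives the lower bound on the number of tasks. The proofs are in the appendix.

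\subsection{Other Related Works}

\paragraph{Task complexity of linear attention.} For linear regression tasks, \citet{Wu24} bound the number of tasks used by stochastic gradient pretraining, and \citet{Lu25} compute high-dimensional limits of the risk of a linear attention layer. In both works the features are fixed. In the nonparametric setting, the Besov lower bounds of \citet{Kim24} and \citet{Anato26}, like the bound of \citet{Seo26}, concern the context length and do not vary with $T$. \citet{Kim24} also give a bound that depends on $T$ when the basis is unknown. Here the basis is known, and the cost of pretraining comes entirely from overfitting.

\paragraph{Lower bounds for least squares.} That ERM can be suboptimal goes back at least to \citet{Birge93}. We follow a known strategy: exhibit a model with very small training loss, and show that no accurate model fits the sample as well \citep{Lecue10,Chatterjee14,Kur21}. The general theorems of \citet{Chatterjee14} and \citet{Kur21} require convexity. Our upper bounds use localization as in \citet{Bartlett05}, and our handling of the clipping uses a small-ball estimate in the spirit of \citet{Mendelson15}. That a semidefinite constraint can regularize least squares was observed by \citet{Slawski15}. What is new here is the matching pair of estimates for attention over trained features.

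\section{Problem Setup}\label{sec:setup}

We write $c,C$ for positive constants that depend only on the constants in the assumptions below, and $a\lesssim b$ for $a\leq Cb$. Let $L=2+\log T$. We write $a\lessapprox b$ for $a\leq L^Cb$, and $a\approx b$ when this holds in both directions.

\subsection{Nonparametric Regression}

Let $\PX$ be the law of the covariates. Norms and inner products of functions are those of $L^2(\PX)$ unless marked otherwise. Tasks are random series in a multiresolution system, such as the B-splines of Section \ref{sec:besov}.

\begin{ass}[multiresolution system]\label{ass:basis}
There are functions $\omega_{\ell,j}$, $\ell\geq0$, $1\leq j\leq N_\ell$, whose spans $V_\ell$ satisfy $V_0\subset V_1\subset\cdots$, with $1+c\leq N_{\ell+1}/N_\ell\leq C$ and $\sum_j|\omega_{\ell,j}(x)|\leq1$ for all $x$. At each level $\ell$, the Gram matrix of $\psi_{\ell,j}=N_\ell^{1/2}\omega_{\ell,j}$ lies between $C_1\bI$ and $C_2\bI$, where $C_1>0$.
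\end{ass}

\begin{ass}[decay of the tasks]\label{ass:task}
A task is $F=\sum_{\ell,j}\eta_{\ell,j}b_{\ell,j}\psi_{\ell,j}$, where the $\eta_{\ell,j}$ are independent and uniformly bounded, with mean zero and variance one. For some $s>0$ and $a\geq0$,
\[
(\ell+1)^{-a}N_\ell^{-s-1/2}\lesssim b_{\ell,j}\lesssim N_\ell^{-s-1/2}.
\]
\end{ass}

The tasks are then uniformly bounded, and we fix $B$ with $\sup_x|F(x)|\leq B/2$. A prompt consists of $n$ pairs $(x_i,y_i)$ and a query $\tilde x$, with responses $y_i=F(x_i)+\xi_i$ and $\tilde y=F(\tilde x)+\tilde\xi$. The covariates are i.i.d.\ from $\PX$. The noise variables are i.i.d.\ with mean zero, variance $\sigma_0^2>0$ and absolute value at most $\sigma$. Task, covariates and noise are independent.

\subsection{In-Context Learning}

The model of \citet{Kim24} has a feature map $\phi:\mathcal X\to\RR^N$ from a class $\FF_N$ and an attention matrix $\Gamma$ from $\cS_N=\{\Gamma: 0\preceq\Gamma\preceq C_3\bI_N\}$. For $\Theta=(\Gamma,\phi)$ it predicts
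\[
f_\Theta=\clip_B(\check f_\Theta),\qquad \check f_\Theta=\frac1n\sum_{i=1}^ny_i\,\phi(x_i)^\top\Gamma\phi(\tilde x),
\]
where $\clip_B$ is the projection onto $[-B,B]$. To include low-rank attention, let $\cS_{N,m}=\{\Gamma\in\cS_N:\rank\Gamma\leq m\}$. The original model has $m=N$.

\begin{ass}[feature class]\label{ass:feat}\leavevmode
\begin{enumerate}[label=\normalfont(\roman*),leftmargin=22pt]
\item $\norm{\phi(x)}^2\lesssim N$ for all $x$ and all $\phi\in\FF_N$.
\item For $\epsilon\leq1$, the $\epsilon$-entropy of $\FF_N$ in the supremum norm is at most $CN\log^C(2N/\epsilon)$.
\item There is $\kappa_N\asymp\sqrt N$ such that for each $\ell$ with $N_\ell\leq N$, some $\phi^{(\ell)}\in\FF_N$ satisfies
\[
\sup_x\big\|\phi^{(\ell)}(x)-\kappa_N\big(\omega_{\ell,1}(x),\dots,\omega_{\ell,N_\ell}(x),0,\dots,0\big)\big\|\lesssim N^{-s-1/2}.
\]
\end{enumerate}
\end{ass}

Let $z$ denote a prompt together with its task. Pretraining uses $T$ independent copies $(z_t,\tilde y_t)$, and $\hT$ is any measurable minimizer over $\cS_{N,m}\times\FF_N$ of
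\[
\widehat R(\Theta)=\frac1T\sum_{t=1}^T\big(\tilde y_t-f_\Theta(z_t)\big)^2 .
\]
The risk is $R(\Theta)=\E(f_\Theta(z)-F(\tilde x))^2$, and we study $\bar R=\E R(\hT)$. \textbf{Throughout the paper we assume}
\begin{equation}\label{eq:range}
1\leq m\leq N\leq n\wedge\sqrt T .
\end{equation}
For larger $N$, the bound \eqref{eq:kim} is vacuous.

\section{Two-Sided Risk Bounds for In-Context Learning}\label{sec:frame}

We measure the training loss against that of the true regression functions. Define
\[
\hD(\Theta)=\widehat R(\Theta)-\frac1T\sum_{t=1}^T\tilde\xi_t^2,\qquad \Delta=-\E\hD(\hT).
\]
For a fixed $\Theta$ we have $\E\hD(\Theta)=R(\Theta)\geq0$. A positive value of $\Delta$ therefore means that the ERM fits noise, and we call $\Delta$ the \emph{overfitting gain}. The results are expressed through
\[
\chi=\frac{N^{2s+2}}{T},\qquad \gamma=\max\Big\{\frac{2s}{2s+1},\frac{s+1}{s+2}\Big\},\qquad \cE=N^{-2s}\chi^\gamma,\qquad\theta=1-\frac1{2\gamma},\qquad J_0=N^{\frac1{2s+1}}.
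\]
Note that $\frac12<\gamma<1$ and $0<\theta<\frac12$. Assumptions \ref{ass:basis}--\ref{ass:feat} are in force unless stated otherwise.

\paragraph{Bounding approximation error.} Neither the clipping nor the choice of features can compensate for a small rank.

\begin{lemma}\label{lem:approx}
Every $\Theta\in\cS_{N,m}\times\FF_N$ satisfies $R(\Theta)\gtrapprox m^{-2s}$; this uses only part (i) of Assumption \ref{ass:feat}. Some $\Theta^*\in\cS_{N,m}\times\FF_N$ satisfies $R(\Theta^*)\lesssim m^{-2s}+m/n$.
\end{lemma}

\paragraph{Bounding generalization error.} The next result limits how much noise a model of risk $r$ can fit. Define the concave, increasing function
\begin{equation}\label{eq:Omega}
\Omega(r)=\cE^{1-\theta}r^\theta+\sqrt{\frac{NJ_0\,r}{T}}+\frac{N}{\sqrt T}\sqrt{r\wedge\frac Nn}+\frac NT .
\end{equation}

\begin{prop}\label{prop:complex}
Under Assumptions \ref{ass:basis}, \ref{ass:task} and \ref{ass:feat}(i)--(ii), it holds that $|\bar R+\Delta|\lessapprox\Omega(\bar R)$. If moreover $\norm{\E\phi(x)\phi(x)^\top}_{\op}\lesssim1$ for all $\phi\in\FF_N$, then $\gamma$ may be replaced by $\gamma_0=\max\{\frac{2s}{2s+1},\frac12\}$ in the definitions of $\cE$ and $\theta$.
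\end{prop}

A covering argument gives only $N\sqrt{r/T}+N^2/T$. That is too weak for a lower bound, since its additive term is as large as the gain we want to detect. The difficulty is that clipping can hide large errors on a rare set of queries, and this set depends on all of $\Gamma$. We show that it can be described by about $N$ bits. Outside it, we use the positivity of $\Gamma$ to bound the complexity one level at a time. The proof is in Appendix \ref{app:complex}.

\paragraph{Bounding the overfitting gain.} In the other direction, we construct models that fit noise. They use $k$ features, and they fit the noise through the $J$ task coefficients of one level, amplified by a factor $A$.

\begin{prop}\label{prop:gain}
There is a constant $c_0\in(0,1]$ with the following property. Let $J=N_\ell$ and $k=N_{\ell'}\leq m$, where $1\leq\ell\leq\ell'$. Let $1\leq A\leq c_0N/k$ and $\lambda=J^{-2s-1}+1/n$. Then
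\[
\Delta\geq\sqrt{\frac{kJ}{T}}\Big(L^{-C}A\sqrt{J\lambda}-CN^{-s}\Big)-L^CA^2\Big(J^{-2s}+\frac kn\Big).
\]
\end{prop}

The proof is in Appendix \ref{app:gain}. Proposition \ref{prop:complex} gives $\Omega(\bar R)\gtrapprox\Delta$, so a large gain forces a large risk.

\section{The Scaling Law of Pretraining}\label{sec:law}

\subsection{Besov Space and DNNs}\label{sec:besov}

Let $\mathcal X=[0,1]^d$, and let $\PX$ have a density bounded above and away from zero. Let $\iota$ be the cardinal B-spline of degree $\nu>\alpha+1$, supported on $[0,\nu+1]$. Level $\ell$ consists of the $N_\ell=(2^\ell+\nu)^d$ functions
\[
\omega_{\ell,j}(x)=\prod_{i=1}^d\iota(2^\ell x_i-j_i),\qquad j\in\{-\nu,\dots,2^\ell-1\}^d .
\]
Put $s=\alpha/d$, and let $p\geq2$ with $\alpha>d/p$. An example for Assumption \ref{ass:task} is given by uniform signs $\eta_{\ell,j}$ and $b_{\ell,j}=c(\ell+1)^{-a}N_\ell^{-s-1/2}$, with $a>1\vee q^{-1}$ and $c$ small. By the spline characterization of Besov spaces \citep{Devore88}, these tasks lie in the unit balls of $B_{p,q}^\alpha$ and $B^\alpha_{\infty,1}$, and hence in a H\"older ball. They satisfy Assumption 4 of \citet{Kim24}, so \eqref{eq:kim} applies to them.

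We take the feature class from \citet[Lemma 4.4]{Kim24}. It consists of $N$ parallel ReLU networks followed by the projection onto a ball of radius $B_N'\asymp\sqrt N$. Each network has constant width and weight bound, and its depth and number of nonzero weights are of order $\log(2N)$, with large enough constants.\footnote{That lemma lists a constant sparsity, while its proof uses sparsity proportional to the depth. We follow the proof. This affects only logarithmic factors.}

\begin{lemma}\label{lem:besov}
The B-splines satisfy Assumption \ref{ass:basis}, and this class of DNNs satisfies Assumption \ref{ass:feat}.
\end{lemma}

\subsection{Estimation Error Analysis}

\begin{thm}[scaling law of the ERM]\label{thm:law}
Let $\Lambda=L\cdot\frac Nm\cdot\big(1+\frac{N^{2s+1}}{n}\big)$. Every empirical risk minimizer satisfies
\[
\Lambda^{-C}N^{-2s}(1+\chi)^\gamma\leq\bar R\leq\Lambda^CN^{-2s}(1+\chi)^\gamma .
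\]
In particular, in the Besov setting with $m=N\lesssim n^{\frac d{2\alpha+d}}$,
\[
\bar R\approx N^{-\frac{2\alpha}d}+
\begin{cases}
(N/T)^{\frac{2\alpha}{2\alpha+d}} & \text{if }\alpha\geq d,\\[3pt]
N^{\frac{2d}{\alpha+2d}}\,T^{-\frac{\alpha+d}{\alpha+2d}} & \text{if }\alpha\leq d.
\end{cases}
\]
\end{thm}

For these widths, \eqref{eq:kim} reads $N^{-2s}(1+\chi)$ up to a logarithm. It is therefore sharp when $\chi\lesssim1$, and too large by the factor $\chi^{1-\gamma}$ otherwise. At $T=N^2$ it is vacuous, while the true risk still decays polynomially in $N$.

The best choice of width gains nothing from this improvement, because $N^{-2s}\chi^\gamma$ increases with $N$. Minimizing over $N\lesssim n^{\frac d{2\alpha+d}}$ gives
\[
\min_N\bar R\approx n^{-\frac{2\alpha}{2\alpha+d}}+T^{-\frac{\alpha}{\alpha+d}}.
\]
This is the rate that \citet{Kim24} read off from their upper bound.

\subsection{The Cost of Learning the Features}

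The two cases of Theorem \ref{thm:law} come from two choices in Proposition \ref{prop:gain}. For smooth tasks, the best gain is obtained with $k\asymp N$ and $A=1$, so that a few task coefficients interact with all the features. For rough tasks, it is obtained with $J=k\ll N$ and $A\asymp N/k$. In that case the DNN concentrates its norm on fewer features, which loosens the constraint $\Gamma\preceq C_3\bI$. Freezing the DNN at the finest level removes this option.

\begin{cor}[frozen features]\label{cor:frozen}
Let $m=N=N_\ell\lesssim n^{\frac1{2s+1}}$, let $C_3$ be a large enough constant, and minimize over $\Gamma$ only, with $\phi=\phi^{(\ell)}$ fixed. Then $\bar R\lessapprox N^{-2s}(1+\chi)^{\gamma_0}$.
\end{cor}

We have $\gamma_0<\gamma$ exactly when $s<1$. Hence for $\alpha<d$ and $\chi\geq1$, training the DNN multiplies the risk by at least $\chi^{\gamma-\gamma_0}$, up to logarithmic factors. A parameter count cannot detect this effect, since the entropy of the DNN is negligible next to that of the attention matrix.

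\section{Lower Bounds on the Number of Tasks}\label{sec:lower}

Theorem \ref{thm:law} leaves open whether a much wider model could manage with fewer tasks. The next result rules this out. A wide model overfits through the sampling noise of the context, and then pays the full variance $N/n$ of its features.

\begin{prop}\label{prop:wide}
Let $m=N$. There is a constant $C_*$ such that $\bar R\gtrapprox N/n$ whenever $N^{2s+1}\geq L^{C_*}n$ and $T\leq L^{-C_*}nN$.
\end{prop}

\begin{thm}[necessary number of tasks]\label{thm:threshold}
Suppose that either $m=N$, or $N\lesssim n^{\frac1{2s+1}}$ and $m$ is arbitrary. If some empirical risk minimizer satisfies $\bar R\leq Hn^{-\frac{2s}{2s+1}}$ for some $H\geq1$, then
\[
T\geq(HL)^{-C}\,n^{\frac{2s+2}{2s+1}} .
\]
\end{thm}

In the Besov setting, the minimax rate up to logarithms thus requires $T\geq n^{\frac{2\alpha+2d}{2\alpha+d}}$ up to logarithms. A polynomial shortfall in $T$ causes a polynomial loss in risk. The first case covers every width in \eqref{eq:range}. The second shows that a low-rank attention matrix cannot reduce the budget at the width chosen by \citet{Kim24}.

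\paragraph{A separation between architectures.} \citet[Theorem 3.2]{Ching26} consider an arbitrary task distribution on an $\alpha$-H\"older ball, with noise in $[-1,1]$ and a covariate density bounded above and below. They prove that ERM over a transformer with $O(\log n)$ linear attention layers has risk $O(n^{-\frac{2\alpha}{2\alpha+d}})$ once $T\geq Cn^{\frac{2\alpha}{2\alpha+d}}\log^3(en)$. When $\sigma\leq1$, their theorem applies to the example of Section \ref{sec:besov}. On the same data and with the same loss, the model with one attention layer therefore needs \textbf{$n^{\frac{2d}{2\alpha+d}}$ times as many tasks}, up to logarithmic factors, at every width in \eqref{eq:range}.

\section{Conclusion}

We determined the risk of the empirical risk minimizer for a transformer made of a DNN and one linear attention layer. The known upper bound can be improved polynomially when tasks are scarce, and the improved exponent is exact. The number of tasks needed for minimax optimal ICL cannot be improved.

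\paragraph{Limitations.} The lower bounds concern global minimizers of the query loss. They say nothing about penalized or early-stopped training, or about losses that use every token. We do not optimize logarithmic factors. The exact law is proved only for $N\lesssim n^{1/(2s+1)}$. For wider models we obtain the task threshold only without a rank constraint, and widths beyond \eqref{eq:range} remain open.

\newpage
\appendix
\section*{\Large Appendix}

\section{Proof of Lemma \ref{lem:approx}}

\subsection{Decomposing the Error}

We write $(u\otimes v)h=\ip{v,h}u$, and we identify an operator of finite rank with its kernel. Let $P_\ell$ be the orthogonal projection onto $V_\ell$, and put
\[
g_{\ell,j}=b_{\ell,j}\psi_{\ell,j},\qquad F_\ell=\sum_j\eta_{\ell,j}g_{\ell,j},\qquad\Sigma_\ell=\sum_jg_{\ell,j}\otimes g_{\ell,j}.
\]
With $J=N_\ell$, Assumptions \ref{ass:basis} and \ref{ass:task} give
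\begin{equation}\label{eq:basic}
P_\ell(x,x)\leq J/C_1,\qquad\sup_x|F_\ell(x)|\lesssim J^{-s},\qquad c(\ell+1)^{-2a}J^{-2s-1}P_\ell\preceq\Sigma_\ell\preceq CJ^{-2s-1}P_\ell .
\end{equation}
For $\Theta=(\Gamma,\phi)$ define
\[
K(x,x')=\phi(x)^\top\Gamma\phi(x'),\qquad\Phi h=\int\phi\,h\rd\PX,\qquad\zeta=\frac1n\sum_{i=1}^ny_i\phi(x_i)-\Phi F .
\]
Then $K\succeq0$ and $\E[\zeta\mid F]=0$. Assumption \ref{ass:feat}(i) and $\Gamma^2\preceq C_3\Gamma$ give
\begin{equation}\label{eq:K}
|K(x,x')|\lesssim N,\qquad\E\norm{\zeta}^2\lesssim N/n,\qquad\norm{\Gamma\Phi h}^2\leq C_3\ip{h,Kh}.
\end{equation}
The error before clipping at the query $x$ is
\begin{equation}\label{eq:error}
e(x)=\check f_\Theta-F(x)=\sum_{\ell\geq0}\big((K-\bI)F_\ell\big)(x)+\ip{\phi(x),\Gamma\zeta}.
\end{equation}
For fixed $x$ the terms are uncorrelated, so
\begin{equation}\label{eq:rho}
\rho(x)^2:=\E e(x)^2=\sum_{\ell,j}\big((K-\bI)g_{\ell,j}\big)(x)^2+\E\ip{\phi(x),\Gamma\zeta}^2 .
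\end{equation}
Since $|F|\leq B/2$, the error after clipping satisfies $|e|\wedge\frac B2\leq|f_\Theta-F|\leq|e|$.

\subsection{Removing the Clipping}

\begin{lemma}\label{lem:mask}
Fix a constant $C_4>0$. For each $\phi\in\FF_N$ there is a family $\mathcal G_\phi$ of subsets of $\mathcal X$, with $\log|\mathcal G_\phi|\lesssim NL^2$, such that for every $\Gamma\in\cS_N$ some $G\in\mathcal G_\phi$ satisfies
\[
\PX(G^c)\lesssim L\,R(\Theta),\qquad\int_G\rho^2\rd\PX\leq CR(\Theta)+\exp(-C_4L).
\]
\end{lemma}

\begin{proof}
We first show that for each $x$,
\begin{equation}\label{eq:fourth}
\E e(x)^4\lesssim\rho(x)^4+\rho(x)^2 .
\end{equation}
The sum over $\ell$ in \eqref{eq:error} is a linear form in independent, centered variables of bounded kurtosis. Its fourth moment is thus $O(\rho(x)^4)$. Given $F$, the last term of \eqref{eq:error} is the mean of $n$ independent centered variables of size $O(N)$. Its conditional variance $v_F$ lies between $\sigma_0^2\norm{K(x,\cdot)}^2/n$ and $(B+\sigma)^2\norm{K(x,\cdot)}^2/n$, so $v_F\lesssim\E v_F\leq\rho(x)^2$. Its conditional fourth moment is at most $3v_F^2+C(N/n)^2v_F$. As $N\leq n$, \eqref{eq:fourth} follows.

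Let $\rho_0=1\vee3B$ and $t=B^2/4$. If $\rho(x)\leq\rho_0$, the Cauchy--Schwarz inequality and \eqref{eq:fourth} give
\[
\rho(x)^4\leq\E[e(x)^2\wedge t]\cdot\E[e(x)^2+e(x)^4/t]\lesssim\E[e(x)^2\wedge t]\,\rho(x)^2 .
\]
Hence $\int_{\{\rho\leq\rho_0\}}\rho^2\rd\PX\lesssim R(\Theta)$. If $\rho(x)>\rho_0$, the Paley--Zygmund inequality shows that $e(x)^2\geq\rho(x)^2/2$ with probability at least $c$. On that event $|\check f_\Theta|>3B/2$.

Write $\check f_\Theta=\ip{\phi(x),w}$, where $w=\Gamma(\Phi F+\zeta)$ lies in a ball of radius $O(\sqrt N)$ in $\RR^N$. Round $w$ to a point $\bar w$ of a fixed net $\mathcal W$ of this ball, fine enough that $|\ip{\phi(x),w-\bar w}|\leq B/4$ for all $x$. We can take $\log|\mathcal W|\lesssim NL$. For an integer $n_0\asymp L$, let $\mathcal G_\phi$ consist of the sets
\[
G=\{x:|\ip{\phi(x),w_i}|\leq5B/4\text{ for all }i\leq n_0\},\qquad w_1,\dots,w_{n_0}\in\mathcal W .
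\]
Now draw the $w_i$ as independent copies of $\bar w$. If $|\ip{\phi(x),\bar w}|>5B/4$, then $|\check f_\Theta|>B$ and so $|f_\Theta-F(x)|\geq B/2$. Therefore $\E\PX(G^c)\leq4n_0R(\Theta)/B^2$. A point with $\rho(x)>\rho_0$ belongs to $G$ with probability at most $(1-c)^{n_0}$, and $\rho^2\lesssim N^2\leq T$ everywhere. Therefore
\[
\E\int_G\rho^2\rd\PX\lesssim R(\Theta)+T(1-c)^{n_0}.
\]
By Markov's inequality, some realization of $G$ makes both quantities at most three times their means. It remains to take $n_0/L$ large enough.
\end{proof}

\subsection{Realizing Kernels}

\begin{lemma}\label{lem:realize}
There is a constant $c_1>0$, independent of $C_3$, with the following property. Let $k=N_\ell\leq N$. There is a linear map $K\mapsto\Gamma_K$ on self-adjoint operators of $V_\ell$ such that, whenever $0\preceq K\preceq c_1C_3(N/k)P_\ell$,
\[
\Gamma_K\in\cS_{N,k},\qquad\sup_{x,x'}\big|\phi^{(\ell)}(x)^\top\Gamma_K\phi^{(\ell)}(x')-K(x,x')\big|\lesssim N^{-s}.
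\]
\end{lemma}

\begin{proof}
The vector $\phi^*=\kappa_N(\omega_{\ell,j})_j$ has Gram matrix $S\succeq c_1(N/k)\bI_k$. Let $[K]$ be the matrix of $K$ in the orthonormal basis $S^{-1/2}\phi^*$, and let $\Gamma_K$ be $S^{-1/2}[K]S^{-1/2}$ padded with zeros. Then $\Gamma_K\in\cS_{N,k}$, and it represents $K$ exactly with the features $\phi^*$. Replacing $\phi^*$ by $\phi^{(\ell)}$ changes the kernel by $O(\sqrt N\cdot N^{-s-1/2})$.
\end{proof}

We set $c_0=1\wedge(c_1C_3/3)$.

\subsection{Completing the Proof}

For the upper bound, take the largest level with $k=N_\ell\leq c_0m$ and realize $K=P_\ell$. The exact kernel has mean squared error at most $\E\norm{F-P_\ell F}^2+Ck/n$. Hence $R(\Theta^*)\lesssim k^{-2s}+k/n+N^{-2s}$, and $k\asymp m$. If there is no such level, then $m\lesssim1$ and $\Gamma=0$ suffices.

For the lower bound, take $G$ from Lemma \ref{lem:mask}. If $\PX(G^c)>C_1/4$, then $R(\Theta)\gtrsim1/L$ and we are done. Otherwise take the first level with $J=N_\ell\geq4m$, so that $J\asymp m$ and $\ell\lesssim L$. Let $(q_j)$ be an orthonormal basis of $V_\ell$, and let $U$ project onto the range of $1_GK$. Then $\rank U\leq m$ and $U1_G=U$. By \eqref{eq:basic},
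\[
\sum_j\norm{1_G(K-\bI)q_j}^2\geq\sum_j\big(\norm{1_Gq_j}^2-\norm{Uq_j}^2\big)\geq J-\frac{J\PX(G^c)}{C_1}-m\geq\frac J2 .
\]
Now \eqref{eq:rho} and the lower bound on $\Sigma_\ell$ give $\int_G\rho^2\rd\PX\geq cL^{-2a}m^{-2s}$, where $c$ does not depend on $C_4$. Since $m^{-2s}\geq T^{-s}$, a large $C_4$ makes $\exp(-C_4L)$ less than half of this. Thus $R(\Theta)\gtrapprox m^{-2s}$. \qed

\section{Proof of Proposition \ref{prop:complex}}\label{app:complex}

\subsection{Rademacher Complexity}

Let $\Rad(\mathcal H)=\E\sup_{h\in\mathcal H}|\frac1T\sum_t\epsilon_th(z_t)|$, where the $\epsilon_t$ are independent uniform signs. We use four standard facts. The first two follow from the Cauchy--Schwarz inequality.

\begin{enumerate}[label=(R\arabic*),leftmargin=30pt]
\item If $\mathcal H$ lies in a linear space of dimension $D$ and $\E h^2\leq r$ on $\mathcal H$, then $\Rad(\mathcal H)\leq\sqrt{Dr/T}$.
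\item If $h(z)=\ip{a_h,Y(z)}$ in a Euclidean space, then $\Rad(\mathcal H)\leq\sup_h\norm{a_h}\sqrt{\E\norm Y^2/T}$.
\item Applying to each $h(z_t)$ a $1$-Lipschitz map that fixes $0$, and may depend on $t$, at most doubles the conditional Rademacher average \citep[Theorem 4.12]{Ledoux91}.
\item If $|h|\lesssim1$ and $\E h^2\lesssim r$ on $\mathcal H$, then with probability at least $1-2\exp(-u)$, all sample means are within $C(\Rad(\mathcal H)+\sqrt{ru/T}+u/T)$ of their expectations \citep[Theorem 2.1]{Bartlett05}.
\end{enumerate}

Fix $\phi\in\FF_N$, a radius $r>0$ and a set $G$ with $\mu:=\PX(G^c)\leq CLr$. Let
\[
\mathcal C(\phi,r,G)=\Big\{\Gamma\in\cS_N:\ R(\Gamma,\phi)\leq r,\ \int_G\rho^2\rd\PX\leq Cr\Big\}.
\]
The next two subsections treat queries inside and outside $G$. Together they prove
\begin{equation}\label{eq:local}
\Rad\big(\{f_\Theta-F:\Gamma\in\mathcal C(\phi,r,G)\}\big)\lessapprox\Omega(r).
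\end{equation}

\subsection{Queries in $G$}

We have $1_G(f_\Theta-F)=\clip_B(F+1_Ge)-F$. By (R3), it suffices to bound the complexity of $1_Ge$. We treat the terms of \eqref{eq:error} separately. By \eqref{eq:rho}, each has second moment $O(r)$ after multiplication by $1_G$.

\paragraph{The sampling term.} The functions $1_G(\tilde x)\ip{\phi(\tilde x),\Gamma\zeta}$ lie in a space of dimension at most $N^2$. Also $\norm\Gamma_F^2\lesssim N$ and $\E\norm{\phi(\tilde x)\zeta^\top}_F^2\lesssim N^2/n$. By (R1) and (R2), their complexity is $O(NT^{-1/2}\sqrt{r\wedge N/n})$, which is the third term of \eqref{eq:Omega}.

\paragraph{One level.} Fix $\ell$, write $J=N_\ell$ and $g_j=g_{\ell,j}$, and let $\Rad_\ell$ be the complexity of
\[
1_G(\tilde x)\big((K-\bI)F_\ell\big)(\tilde x)=1_G(\tilde x)\sum_{j=1}^J\eta_{\ell,j}\ip{\phi(\tilde x),\Gamma\Phi g_j}-1_G(\tilde x)F_\ell(\tilde x).
\]
These functions lie in a space of dimension at most $NJ+1$. The last term is a fixed function of size $O(J^{-s})$. To the sum we can apply (R2) with $Y=(1_G(\tilde x)\eta_{\ell,j}\phi(\tilde x))_j$, for which $\E\norm Y^2\lesssim NJ$. By \eqref{eq:K}, the coefficient vector has squared norm at most $C_3\tau$, where $\tau=\sum_j\ip{g_j,Kg_j}=\Tr(K\Sigma_\ell)$. Therefore
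\begin{equation}\label{eq:level}
\Rad_\ell^2\lesssim\frac{NJ}T\min\Big\{r,\ J^{-2s-1}+\sup_\Gamma\tau\Big\}.
\end{equation}

We bound $\tau$ in two ways. First, $\Tr K\lesssim N$ gives
\begin{equation}\label{eq:tau1}
\tau\lesssim NJ^{-2s-1}\qquad\text{for all }\Gamma\in\cS_N .
\end{equation}
Second, positivity of $K$ gives $2\ip{1_{G^c}g,Kg}\leq\ip{g,Kg}+\ip{1_{G^c}g,K1_{G^c}g}$, and hence
\[
\ip{g,Kg}\leq2\ip{1_Gg,Kg}+\ip{1_{G^c}g,K1_{G^c}g}\leq2\norm g^2+2\norm g\,\norm{1_G(K-\bI)g}+\ip{1_{G^c}g,K1_{G^c}g}.
\]
We sum this over $g=g_j$. We have $\sum_j\norm{g_j}^2\lesssim J^{-2s}$ and $\sum_j\norm{1_G(K-\bI)g_j}^2\lesssim r$. The last terms add up to at most $\norm{\Sigma_\ell}_{\op}\int_{G^c}K(x,x)\rd\PX$. Thus
\begin{equation}\label{eq:tau2}
\tau\lesssim J^{-2s}+\sqrt r\,J^{-s}+\mu NJ^{-2s-1}.
\end{equation}
Insert \eqref{eq:tau1} and \eqref{eq:tau2} into \eqref{eq:level}. Since $r\wedge J^{-2s}\leq\sqrt rJ^{-s}$ and $\mu\lesssim Lr$, we obtain
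\[
\Rad_\ell^2\lesssim\frac NT\min\big\{Jr,\ \sqrt r\,J^{1-s},\ NJ^{-2s}\big\}+\frac{LNr}T\min\big\{J,NJ^{-2s}\big\}.
\]
The second minimum is at most $J_0$. We bound the first by a geometric mean in which $J$ cancels.
\begin{itemize}[leftmargin=15pt]
\item If $s\geq1$, the weights $(1-\frac1s,\frac1s,0)$ give $r^{1-\frac1{2s}}$.
\item If $s\leq1$, the weights $(0,\frac{2s}{1+s},\frac{1-s}{1+s})$ give $N^{\frac{1-s}{1+s}}r^{\frac s{1+s}}$.
\end{itemize}
In both cases, multiplying by $N/T$ gives $\cE^{2-2\theta}r^{2\theta}$, because $2\theta=2-1/\gamma$ and $\cE^{2-2\theta}=N^{2s+2-2s/\gamma}/T$. Hence $\Rad_\ell\lessapprox\Omega(r)$.

If $\norm{\E\phi\phi^\top}_{\op}\lesssim1$, then $\norm K_{\op}\lesssim1$ and $\tau\lesssim J^{-2s}$. In this case $\Rad_\ell^2\lesssim\frac NT\min\{Jr,J^{1-2s},NJ^{-2s}\}$. The minimum is at most $r^{1-\frac1{2s}}$ for $s\geq\frac12$, and at most $N^{1-2s}$ for $s\leq\frac12$. This is the same bound with $\gamma_0$ in place of $\gamma$.

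\paragraph{All levels.} There are $O(L)$ levels with $N_\ell\leq T^{1/(2s)}$. For the others, \eqref{eq:level} and \eqref{eq:tau1} give $\Rad_\ell\lesssim NN_\ell^{-s}/\sqrt T$, and these terms sum to $O(N/T)$.

\subsection{Queries outside $G$}

Split $F=F_\leq+F_>$, where $F_\leq$ collects the levels with $N_\ell\leq J_0$. Then $F_\leq$ is bounded and lies in a fixed space $V$ of dimension at most $J_0$. Write
\[
\check f_\Theta=\ip{\phi(\tilde x),\Gamma\Phi F_\leq}+h_\Gamma(z),\qquad h_\Gamma(z)=\ip{\phi(\tilde x),\Gamma(\Phi F_>+\zeta)}.
\]
Apply (R2) to each term of $h_\Gamma$ as above, now using \eqref{eq:tau1} and $\E[1_{G^c}\norm\phi^2]\lesssim\mu N$. This gives
\begin{equation}\label{eq:high}
\Rad\big(\{1_{G^c}h_\Gamma:\Gamma\in\cS_N\}\big)\lesssim\sqrt{\frac\mu T}\Big(NJ_0^{-s}+N\sqrt{\frac Nn}\Big)\lessapprox\Omega(r).
\end{equation}
The last step uses $NJ_0^{-s}=\sqrt{NJ_0}$, $\mu\lesssim1\wedge Lr$ and $N\leq n$.

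The maps $\Gamma\Phi:V\to\RR^N$ have norm $O(\sqrt N)$. So there is a net $\mathcal A$ of such maps, with $\log|\mathcal A|\lesssim NJ_0L$, that approximates the first term of $\check f_\Theta$ uniformly within $1/T$. For $W\in\mathcal A$ let
\[
X_W=\sup_{\Gamma\in\cS_N}\Big|\frac1T\sum_t\epsilon_t\,1_{G^c}(\tilde x_t)\big[\clip_B\big(\ip{\phi,WF_\leq}+h_\Gamma\big)-F\big](z_t)\Big| .
\]
Condition on the $z_t$, and let $\hat\mu$ be the fraction of queries in $G^c$. Subtracting the function with $\Gamma=0$ and using (R3), we get
\[
\E_\epsilon X_W\leq2\,\E_\epsilon\sup_\Gamma\Big|\frac1T\sum_t\epsilon_t1_{G^c}(\tilde x_t)h_\Gamma(z_t)\Big|+2B\sqrt{\hat\mu/T}.
\]
The right side does not depend on $W$. Changing $\epsilon_t$ changes $X_W$ by at most $4B1_{G^c}(\tilde x_t)/T$. By the bounded differences inequality, $X_W$ is sub-Gaussian with variance proxy $O(\hat\mu/T)$. Taking the maximum over $W$ therefore adds $O(\sqrt{\hat\mu NJ_0L/T})$ to the mean. We take expectations and use \eqref{eq:high} and $\E\hat\mu=\mu\lesssim Lr$. This shows that the complexity of $1_{G^c}(f_\Theta-F)$ is $\lessapprox\Omega(r)$, and \eqref{eq:local} is proved.

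\subsection{Uniformity over the Features}

Let $r_0=T^{-s-1}$, and apply Lemma \ref{lem:mask} with $C_4=s+1$. By Assumption \ref{ass:feat}(i)--(ii), $\FF_N$ has a net of log-cardinality $\lessapprox N$ such that moving $\phi$ to the net changes $f_\Theta$ uniformly by at most $r_0$. This changes $R$ and $\hD$ by $O(r_0)$.

Consider all triples $(\phi,r,G)$ with $\phi$ in the net, $r=2^ir_0$ for $0\leq i\lesssim L$, and $G\in\mathcal G_\phi$ with $\PX(G^c)\leq CLr$. The logarithm of their number is $\lessapprox N$. The quantity $\hD(\Theta)$ is the sample mean of $(f_\Theta-F)^2-2\tilde\xi(f_\Theta-F)$. This loss is bounded, is a Lipschitz function of $f_\Theta-F$ vanishing at zero, and has second moment $O(r)$ on $\mathcal C(\phi,r,G)$. We apply (R3), \eqref{eq:local} and (R4) with $u=NL^C$, and take a union bound. With probability at least $1-1/T$, for all triples and all $\Gamma\in\mathcal C(\phi,r,G)$,
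\[
|\hD(\Theta)-R(\Theta)|\lessapprox\Omega(r)+\sqrt{Nr/T}+N/T\lesssim\Omega(r).
\]
By Lemma \ref{lem:mask}, every $\Theta$ with $\phi$ in the net is covered by a triple with $r\leq2R(\Theta)+r_0$. By Lemma \ref{lem:approx}, $r_0\leq N^{-2s}\lessapprox R(\Theta)$ for all $\Theta$. Since $\Omega$ is concave and $r_0\leq N/T$, on the same event
\[
|\hD(\Theta)-R(\Theta)|\lessapprox\Omega(R(\Theta))\qquad\text{for all }\Theta\in\cS_N\times\FF_N .
\]
Set $\Theta=\hT$ and take expectations. The complementary event contributes $O(1/T)$, and Jensen's inequality gives $|\bar R+\Delta|\lessapprox\Omega(\bar R)$. \qed

\section{Proof of Proposition \ref{prop:gain}}\label{app:gain}

\subsection{A Family of Kernels}

Let $Q=P_{\ell'}-P_{\ell-1}$ and $\Pi=P_\ell-P_{\ell-1}$. These are projections with $\Pi\preceq Q$, $\Tr Q\asymp k$ and $\Tr\Pi\asymp J$. Let $\mathcal M$ be the space of operators $E=QE\Pi$ with the Frobenius inner product. Its dimension is at most $kJ\leq T$. For $E\in\mathcal M$ with $\norm E_{\op}\leq\frac12$, put
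\[
K_E=P_{\ell'}+A(Q+E+E^*).
\]
Then $0\preceq K_E\preceq3AP_{\ell'}$, so Lemma \ref{lem:realize} realizes $K_E$ by some $\Theta_E\in\cS_{N,m}\times\FF_N$. For a prompt, define
\[
u=Q(\tilde x,\cdot),\qquad v=\frac1n\sum_{i=1}^ny_iQ(x_i,\cdot),\qquad Z=u\otimes\Pi v+v\otimes\Pi u\in\mathcal M .
\]
Then $\ip{u,(E+E^*)v}=\ip{E,Z}$. The error of $\Theta_E$ on prompt $t$, before clipping, is therefore
\begin{equation}\label{eq:et}
e_t=e_t^0+A\ip{E,Z_t}+\delta_t(E).
\end{equation}
Here $e_t^0$ is the error of the exact kernel $K_0$. The remainder $\delta_t(E)$ is affine in $E$ and of size $O(N^{-s})$. The operator $K_0-\bI$ vanishes on $V_{\ell-1}$ and has norm at most $A$, and $\norm{K_0}_F^2\lesssim A^2k$. Hence
\begin{equation}\label{eq:e0}
\E(e_t^0)^2\lesssim A^2(J^{-2s}+k/n).
\end{equation}

\subsection{Moments of the Design}

\begin{lemma}\label{lem:Z}
The following hold.
\begin{enumerate}[label=\normalfont(\alph*),leftmargin=22pt]
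\item $\E\ip{E,Z}^2\lesssim\lambda\norm E_F^2$ for all $E\in\mathcal M$.
\item $\E\norm Z_F^2\gtrapprox kJ\lambda$.
\item $\E\max_{t\leq T}\norm{Z_t}_F^4\lessapprox(kJ\lambda)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $u$ and $v$ are independent, with $\E u\otimes u=Q$ and $\E[v\mid F]=QF$. The conditional covariance of $v$ lies between $\sigma_0^2Q/n$ and $(B+\sigma)^2Q/n$.

(a) Since $Q$ annihilates the levels below $\ell$, \eqref{eq:basic} gives $\E v\otimes v\preceq C\lambda Q$. Thus $\E\ip{E,Z}^2=\E\norm{(E+E^*)v}^2\lesssim\lambda\norm E_F^2$.

(b) The cross term in $\norm Z_F^2$ is $2\ip{u,v}\ip{u,\Pi v}$, whose mean over $u$ is $2\norm{\Pi v}^2\geq0$. So $\E\norm Z_F^2\geq\Tr Q\cdot\E\norm{\Pi v}^2$. Moreover $\E\norm{\Pi v}^2\geq\Tr(\Pi\Sigma_\ell)+\sigma_0^2\Tr\Pi/n\gtrapprox J\lambda$.

(c) By \eqref{eq:basic}, we have $\norm u^2\lesssim k$, $\norm{\Pi u}^2\lesssim J$ and $\norm{QF}^2\lesssim J^{-2s}$. Given $F$, the variable $\norm{v-QF}$ has mean $O(\sqrt{k/n})$, and by bounded differences it is sub-Gaussian with variance proxy $O(k/n)$. Hence $\E\max_t\norm{v_t}^4\lesssim(Lk\lambda)^2$. In the same way $\E\max_t\norm{\Pi v_t}^4\lesssim(LJ\lambda)^2$. The claim follows from $\norm Z_F\leq\norm u\norm{\Pi v}+\norm v\norm{\Pi u}$.
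\end{proof}

\subsection{Fitting the Noise}

Let $M=\frac1T\sum_t\tilde\xi_tZ_t$, and write $\norm\cdot_{S_p}$ for the Schatten norms. We claim that
\begin{equation}\label{eq:nuclear}
\E\norm M_{S_1}\gtrapprox J\sqrt{k\lambda/T}.
\end{equation}
The $\tilde\xi_t$ are centered and independent of the $Z_t$, so Lemma \ref{lem:Z}(b) gives $\E\norm M_F^2\gtrapprox kJ\lambda/T$. Applying Lemma \ref{lem:Z}(a) to operators of rank one gives $\E ZZ^*\preceq CJ\lambda Q$ and $\E Z^*Z\preceq Ck\lambda\Pi$.

In the expansion of $\E\Tr(MM^*MM^*)$, only terms whose indices are paired survive. For the crossed pairing we use $\Tr((Z_1Z_2^*)^2)\leq\norm{Z_1Z_2^*}_F^2$, whose mean is $\Tr((\E Z^*Z)^2)$. Therefore
\[
\E\norm M_{S_4}^4\lesssim\frac{\E\norm Z_F^4}{T^3}+\frac{\Tr\big((\E ZZ^*)^2\big)+\Tr\big((\E Z^*Z)^2\big)}{T^2}\lessapprox\frac{k^2J\lambda^2}{T^2}.
\]
H\"older's inequality gives $\E\norm M_F^2\leq(\E\norm M_{S_1})^{2/3}(\E\norm M_{S_4}^4)^{1/3}$, and \eqref{eq:nuclear} follows.

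Now let $\widehat E$ be one half of the partial isometry in the polar decomposition of $M$. Then $\widehat E\in\mathcal M$, with $\norm{\widehat E}_{\op}\leq\frac12$, $\norm{\widehat E}_F^2\leq J$ and $2\ip{\widehat E,M}=\norm M_{S_1}$. Clipping changes the prediction by at most $|e_t|1\{|e_t|>B/2\}\leq2e_t^2/B$. Since the noise is bounded and $\hT$ is a minimizer,
\begin{equation}\label{eq:compare}
\hD(\hT)\leq\hD(\Theta_{\widehat E})\leq\frac CT\sum_te_t^2-\frac2T\sum_t\tilde\xi_te_t ,
\end{equation}
where $e_t$ is given by \eqref{eq:et} with $E=\widehat E$.

\paragraph{The quadratic term.} For independent positive semidefinite $D\times D$ matrices $X_t$, \citet[Section 5]{Tropp15} proves
\[
\E\Big\|\sum_tX_t\Big\|_{\op}\lesssim\Big\|\sum_t\E X_t\Big\|_{\op}+\log(2D)\,\E\max_t\norm{X_t}_{\op}.
\]
We apply this to the operators $Z_t\otimes Z_t/T$ on $\mathcal M$. By Lemma \ref{lem:Z}(a) and (c), their sum has expected norm $\lessapprox\lambda+kJ\lambda/T\leq2\lambda$. Hence $\E\frac1T\sum_t\ip{\widehat E,Z_t}^2\lessapprox J\lambda$. Together with \eqref{eq:e0} and $|\delta_t|\lesssim N^{-s}\leq J^{-s}$, this gives
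\[
\E\frac1T\sum_te_t^2\lessapprox A^2(J^{-2s}+k/n).
\]

\paragraph{The linear term.} We have $\E\tilde\xi_te_t^0=0$. Given the prompts, the vectors $(\delta_t(E))_{t\leq T}$ lie in a subspace of $\RR^T$ of dimension at most $kJ+1$. The projection of $(\tilde\xi_t)_t$ onto it has expected norm $O(\sqrt{kJ})$. Hence $\E|\frac1T\sum_t\tilde\xi_t\delta_t(\widehat E)|\lesssim N^{-s}\sqrt{kJ/T}$, and so
\[
\E\frac2T\sum_t\tilde\xi_te_t\geq A\,\E\norm M_{S_1}-CN^{-s}\sqrt{kJ/T}.
\]
Substituting these two bounds and \eqref{eq:nuclear} into \eqref{eq:compare} proves the proposition. \qed

\section{Proofs of the Main Results}

\subsection{Proof of Lemma \ref{lem:besov}}

The spline spaces are nested, and the B-splines of one level are nonnegative and sum to one. The ratios $N_{\ell+1}/N_\ell$ lie between $\frac{2+\nu}{1+\nu}$ and $2^d$. On each dyadic cube of side $2^{-\ell}$, the nonzero B-splines are a rescaled copy of one fixed basis of a polynomial space. The integral of $(\sum_jc_j\omega_{\ell,j})^2$ over the cube is thus comparable to $N_\ell^{-1}$ times the sum of the corresponding $c_j^2$. Each B-spline is nonzero on between one and $(\nu+1)^d$ cubes. Summing over the cubes proves Assumption \ref{ass:basis}.

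Assumption \ref{ass:feat}(i) holds because of the final projection. By \citet[Lemma 3]{Suzuki19}, ReLU networks of constant width and weight bound, depth $D$ and sparsity $S$ have $\epsilon$-entropy $O(S(D+\log\frac1\epsilon))$. This gives (ii).

For (iii), we use the construction of \citet{Kim24} at level $\ell$. By \citet[Lemma 1]{Suzuki19}, a network of constant width and weight bound and depth $O(\log\frac1\delta)$ approximates $\prod_i\iota(x_i)$ uniformly on $\RR^d$ within $\delta$. Take $\delta=(2N)^{-s-3/2}$ and $\kappa_N=B_N'$. The input map $x\mapsto2^\ell(x-2^{-\ell}j)$ and the output factor $\kappa_N$ each take $O(\log 2N)$ layers with bounded weights. Any remaining layers compute the identity. The resulting vector is within $\sqrt N\kappa_N\delta\lesssim N^{-s-1/2}$ of the target. The target lies in the ball of radius $B_N'$, so the projection does not increase this error. \qed

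\subsection{Two Ways to Overfit}

Put $\cE_0=(N/T)^{\frac{2s}{2s+1}}=N^{-2s}\chi^{\frac{2s}{2s+1}}$. Since $T\geq N^2$,
\begin{equation}\label{eq:facts}
\chi\leq N^{2s},\qquad\frac{NJ_0}T\leq\frac NT\Big(\frac TN\Big)^{\frac1{2s+1}}=\cE_0 .
\end{equation}

\begin{lemma}\label{lem:two}
There are constants $C_5,C_6$ such that the following hold for every number $\Lambda_0\geq LN/m$ with $\chi\geq\Lambda_0^{C_5}$.
\begin{enumerate}[label=\normalfont(\alph*),leftmargin=22pt]
\item $\Delta\geq\Lambda_0^{-C_6}\cE_0-L^{C_6}N/n$.
\item If also $\Lambda_0\geq N^{2s+1}/n$, then $\Delta\geq\Lambda_0^{-C_6}N^{-2s}\chi^{\frac{s+1}{s+2}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=\Lambda_0^{C'}$. We first choose $C'$ large, and then $C_5$ large in terms of $C'$. Let $J$ be the smallest level size that is at least
\[
hN\chi^{-\frac1{2s+1}}\ \text{ in case (a)},\qquad hN\chi^{-\frac1{2s+4}}\ \text{ in case (b)}.
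\]
By \eqref{eq:facts}, these values are at least $h>N_0$. So the level satisfies $\ell\geq1$, and $J$ is comparable to the displayed value. For large $C_5$, the ratio $N/J$ exceeds any prescribed power of $\Lambda_0$. In particular $J\leq c_0m$. Also, since $A\sqrt{J\lambda}\geq J^{-s}$, the term $CN^{-s}$ in Proposition \ref{prop:gain} is absorbed by the term before it.

(a) Take $A=1$, and let $k$ be the largest level size that is at most $c_0m$. Then $k\gtrsim N/\Lambda_0$, and Proposition \ref{prop:gain} gives
\[
\Delta\geq\Lambda_0^{-C}J^{\frac12-s}\sqrt{N/T}-L^C\Big(J^{-2s}+\frac Nn\Big)\geq\big(\Lambda_0^{-C}h^{\frac12-s}-L^Ch^{-2s}\big)\cE_0-L^C\frac Nn .
\]

(b) Take $k=J$ and $A=c_0N/J$. We have $J/n\leq\Lambda_0J^{-2s}$, so
\[
\Delta\geq L^{-C}\frac{NJ^{-s}}{\sqrt T}-\Lambda_0^CN^2J^{-2s-2}\geq\big(L^{-C}h^{-s}-\Lambda_0^Ch^{-2s-2}\big)N^{-2s}\chi^{\frac{s+1}{s+2}}.
\]
In both displays $C$ does not depend on $C'$. For large $C'$, the first term in the final bracket is therefore at least twice the second.
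\end{proof}

\subsection{Proof of Theorem \ref{thm:law} and Corollary \ref{cor:frozen}}

The third term of \eqref{eq:Omega} is at most $N^{3/2}/\sqrt{nT}\leq\Lambda N^{-2s}\chi^{1/2}$. With \eqref{eq:facts}, Proposition \ref{prop:complex} gives
\begin{equation}\label{eq:master}
\bar R+\Delta\lessapprox\cE^{1-\theta}\bar R^\theta+\sqrt{\cE_0\bar R}+\Lambda N^{-2s}\chi^{1/2}+\cE_0/J_0 .
\end{equation}

\paragraph{Upper bound.} Since $\hT$ is a minimizer, Lemma \ref{lem:approx} gives $-\Delta\leq R(\Theta^*)\leq\Lambda^CN^{-2s}$. Applying Young's inequality to the first two terms on the right of \eqref{eq:master}, we get
\[
\bar R\leq\Lambda^C\big(N^{-2s}+\cE+\cE_0+N^{-2s}\chi^{1/2}\big).
\]
This proves the upper bound, because $\gamma\geq\max\{\frac{2s}{2s+1},\frac12\}$.

For Corollary \ref{cor:frozen}, the class $\{\phi^{(\ell)}\}$ satisfies Assumption \ref{ass:feat}(i)--(ii), and its Gram matrix has bounded norm since $N_\ell=N$. So \eqref{eq:master} holds with $\gamma_0$ in place of $\gamma$. If $c_1C_3\geq1$, Lemma \ref{lem:realize} realizes $P_\ell$ with risk $O(N^{-2s})$. The same argument then gives the corollary.

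\paragraph{Lower bound.} Let $C_7$ be a large constant. If $\chi\leq\Lambda^{C_7}$, the claim follows from Lemma \ref{lem:approx}. Suppose that $\chi>\Lambda^{C_7}$. We apply Lemma \ref{lem:two} with $\Lambda_0=\Lambda$, using (a) if $s\geq1$ and (b) if $s<1$. The term $N/n\leq\Lambda\cE\chi^{-\gamma}$ in (a) is negligible for large $C_7$. In both cases,
\[
\Delta\geq\tfrac12\Lambda^{-C_6}\cE .
\]
We have $\cE_0\leq\cE$, and $J_0\geq\chi^{1/(2s(2s+1))}$ by \eqref{eq:facts}. The last two terms of \eqref{eq:master} are thus at most $\Lambda\cE\chi^{1/2-\gamma}$ and $\cE\chi^{-1/(2s(2s+1))}$. Since $\gamma>\frac12$, both are absorbed by $\Delta$ for large $C_7$. What remains is
\[
(\bar R/\cE)^\theta+(\bar R/\cE)^{1/2}\geq\Lambda^{-C}.
\]
As $\theta>0$, this gives $\bar R\geq\Lambda^{-C}\cE$. \qed

\subsection{Proof of Proposition \ref{prop:wide}}

The exponents hidden in $\lessapprox$ below do not depend on $C_*$. The hypotheses give $\chi=(N^{2s+1}/n)(nN/T)\geq L^{2C_*}$. By \eqref{eq:facts}, $N$ and $J_0$ exceed any prescribed power of $L$ when $C_*$ is large. Let
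\[
\cE_1=\frac{N^{3/2}}{\sqrt{nT}}\geq L^{C_*/2}\,\frac Nn .
\]
Apply Proposition \ref{prop:gain} with $A=1$ and with $J=k$ the largest level size that is at most $c_0N$. Then $\sqrt{J\lambda}\gtrsim\sqrt{N/n}\geq L^{C_*/2}N^{-s}$, so $\Delta\geq L^{-C}\cE_1-L^CN/n$. Averaging this with Lemma \ref{lem:two}(a) for $\Lambda_0=L$, and absorbing $N/n$ into $\cE_1$, we obtain $\Delta\gtrapprox\cE_0+\cE_1$.

On the other hand,
\[
\cE^{1-\theta}r^\theta=N\sqrt{r/T}\,(N^{2s}r)^{\theta-1/2}.
\]
Since $\theta<\frac12$ and $\bar R\gtrapprox N^{-2s}$ by Lemma \ref{lem:approx}, Proposition \ref{prop:complex} gives $\Delta\lessapprox N\sqrt{\bar R/T}+N/T$. The term $N/T\leq\cE_0/J_0$ is absorbed for large $C_*$. Hence $\bar R\gtrapprox\cE_1^2T/N^2=N/n$. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}

Let $N_*=n^{\frac1{2s+1}}$, so that $\bar R\leq HN_*^{-2s}=HN_*/n$. We may assume that $T\leq nN_*$. Lemma \ref{lem:approx} gives $N\geq m\geq(HL)^{-C}N_*$.

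We also have $N\leq(HL)^CN_*$. In the second case of the theorem this is assumed. In the first case, suppose that $N>(HL)^{C'}N_*$ for a large constant $C'$. Then both hypotheses of Proposition \ref{prop:wide} hold, and $\bar R\geq L^{-C}N/n>HN_*/n$, which is a contradiction.

It follows that $\Lambda\leq(HL)^C$. Theorem \ref{thm:law} now gives $(1+\chi)^\gamma\leq\Lambda^CN^{2s}\bar R\leq(HL)^C$. Therefore
\[
T=N^{2s+2}/\chi\geq(HL)^{-C}N_*^{2s+2}=(HL)^{-C}n^{\frac{2s+2}{2s+1}},
\]
as claimed. \qed

\end{document}
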